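# Learning Imperfect Loss Functions Optimally

Claude

*Autonomous unpublished manuscript*

## Abstract

Streeter showed that if some linear loss function reproduces validation error exactly, validation gradients can identify it from very few models. We ask what happens when the best loss is accurate only to within $\varepsilon$. Without gradients, a learner that makes polynomially many validation evaluations is known to lose roughly $\sqrt{k}\,\varepsilon$, where $k$ is the number of loss weights. We show that for convex validation error, gradients reduce this to $(2+\eta)\varepsilon$ for any fixed $\eta>0$, regardless of the number of model parameters. Every constant below 2 requires exponentially many evaluations. Above 2, reaching excess error $\rho\varepsilon$ takes $\tilde\Theta(k^{3/2}/\rho)$ evaluations, with or without randomization. The improvement requires gradients at averages of many models: gradients at trained models alone leave the $\sqrt k$ barrier in place.

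## 1 Introduction

A training loss stands in for the error we actually care about, and it is never an exact substitute. A method that learns losses should therefore be judged by how much it magnifies the imperfection of the best loss available to it.

Streeter [1] learns a loss $\ell_\lambda=\lambda\cdot\phi$ by matching its values and gradients to those of validation error. Theorem 4 of that paper shows that one model can suffice, given a rank condition and a *perfect* loss, one proportional to validation error. It does not say what remains when the loss is only nearly perfect.

For methods that see only values, the answer is known. An approximation error of $\varepsilon$ becomes an optimization error of about $\sqrt k\,\varepsilon$, and avoiding this takes superpolynomially many evaluations [2, 3]. In this work we determine how much of this amplification validation gradients remove, and at what cost.

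### 1.1 Problem Statement

Let $\Theta\subset\mathbb R^n$ be a compact convex set of models, $\phi:\Theta\to\mathbb R^k$ a continuous feature vector, and $\mathcal F\subseteq\mathbb R^k$ a convex feasible set. For $\lambda\in\mathcal F$, training returns a minimizer $\hat\theta(\ell_\lambda)$ of $\ell_\lambda=\lambda\cdot\phi$, with ties broken by a fixed rule. We call these minimizers *trained models*.

The validation error $\tilde e:\mathbb R^n\to\mathbb R$ is convex and differentiable. We assume that some $\lambda^*\in\mathcal F$ is **$\varepsilon$-perfect**, meaning that for some constant $b^*$, the function $f^*=\ell_{\lambda^*}+b^*$ satisfies
$$f^*(\theta)\le\tilde e(\theta)\le f^*(\theta)+\varepsilon\qquad\text{for all }\theta\in\Theta.\tag{1}$$
Training with $\lambda^*$ would give error within $\varepsilon$ of the best possible. The unknown positive multiplier allowed in [1] is covered by replacing $\mathcal F$ with $\{c\lambda:c>0,\lambda\in\mathcal F\}$.

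An algorithm knows $\Theta,\phi,\mathcal F,\hat\theta$ and $\varepsilon>0$. It learns about $\tilde e$ through *evaluations*, each of which returns $\tilde e(\theta)$ and $\nabla\tilde e(\theta)$ at a chosen $\theta\in\Theta$. It **achieves factor $\rho$** if, on every instance and with probability at least $1/2$, it returns $\lambda\in\mathcal F$ with
$$\tilde e(\hat\theta(\ell_\lambda))\le\mathrm{OPT}+\rho\varepsilon,\qquad\text{where }\mathrm{OPT}=\inf_{\lambda'\in\mathcal F}\tilde e(\hat\theta(\ell_{\lambda'})).$$
As in Theorem 4 of [1], the cost is the number of models evaluated. Other computation, including training, is not counted. We seek bounds that depend only on $k$ and $\rho$.

### 1.2 Applications

The experiments of [1] retrain the last layer of a network and measure validation log loss. This error is convex, and $n$ is far larger than $k$, which is the regime in which independence from $n$ matters.

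Condition (1) arises, for example, when $\phi_j$ is the expected loss under the $j$th data augmentation. Suppose that per-example losses lie in $[0,1]$, and that the validation distribution is within total variation distance $\varepsilon/2$ of a mixture of the augmented distributions. The weights of that mixture are then $\varepsilon$-perfect.

### 1.3 Summary of Results

We begin with two obstructions.

- If gradients are used only at trained models, or at averages of polynomially many of them, polynomially many evaluations cannot beat factor $\Omega(\sqrt{k/\log k})$ (Theorem 1).
- Wherever gradients are used, every fixed factor below 2 needs $\exp(\Omega(k))$ evaluations (Theorem 2).

We then determine the cost of larger factors.

- A deterministic algorithm achieves factor $2+\eta$ with $O\big((k+k^{3/2}/\eta)\log(2+k/\eta)\big)$ evaluations (Theorem 3). The features need not be convex, and no Lipschitz constant or condition number appears.
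- For $1\le\rho\le\frac1{56}\sqrt{k/\ln k}$, every algorithm needs $\Omega\big(k^{3/2}/(\rho\log^{3/2}k)\big)$ evaluations, even when $n$ is polynomial in $k$ (Theorem 4).

Thus 2 is the threshold for polynomial cost. For $\rho$ in this range and bounded away from 2 from above, the cost is $\tilde\Theta(k^{3/2}/\rho)$.

## 2 Where Should Gradients Be Measured?

The obvious place is a trained model. But trained models can lie on the boundary of $\Theta$, where a convex function can be very steep while remaining uniformly close to a linear one. The gradient there may describe only the imperfection $\tilde e-f^*$.

An average is different. Let $\bar\theta$ be the mean of candidate models $\theta_1,\dots,\theta_N$. The numbers $\nabla\tilde e(\bar\theta)\cdot(\theta_i-\bar\theta)$ have mean zero, and convexity bounds each by $\tilde e(\theta_i)-\tilde e(\bar\theta)$. If no candidate is very bad, a noticeable fraction of these numbers must be nearly nonnegative. The corresponding candidates are not much better than $\bar\theta$ and can be discarded.

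Repeating this produces a good model, but one that may not minimize any feasible loss. To obtain a loss, we exchange the roles of models and losses. The minimizer of an *average loss* beats the good model on average over the candidate losses, so again many candidates can be discarded. Each of the two steps loses $\varepsilon$, which gives the constant 2.

## 3 Learning Imperfect Loss Functions

We first show that the choice of where to measure gradients is essential.

**Theorem 1.** *Let $\rho,M\ge1$. Suppose an algorithm achieves factor $\rho$ with $T$ evaluations, and uses gradients only at convex combinations of at most $M$ trained models. It may use values anywhere. Then*
$$(T+1)(32\rho M+k)>\tfrac1{10}\left\lfloor\exp\big(k/(32\rho)^2\big)\right\rfloor .$$
*This holds even when $\phi$ is linear and $\mathcal F$ is a hypercube.*

*Proof (Sketch).* One hidden vertex of a simplex has low error. A small random linear term conceals it from values, and a small convex term conceals it from gradients on low-dimensional faces. ∎

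The case $M=1$ includes the TuneLoss algorithm of [1], when it starts from trained models and uses full training runs. It also includes hypergradient methods that differentiate validation error at trained models. The next bound applies to all algorithms.

**Theorem 2.** *Let $1\le\rho<2$ and $\sigma=(2-\rho)/25$. An algorithm that achieves factor $\rho$ with $T$ evaluations has*
$$T+1>\tfrac\sigma4\left\lfloor\exp(\sigma^2k/4)\right\rfloor .$$
*This holds even when $\phi$ is linear and $\mathcal F$ is a hypercube.*

*Proof (Sketch).* The trained models form exponentially many groups. A hidden model in a hidden group has error near $-1$. Well-spread averages have error near $0$, and trained models in the other groups have error near $1$ or more. All of this is compatible with $\varepsilon\approx1$. ∎

Complete proofs of both theorems appear in Appendix A.

We now give the algorithm. Let $\mathcal V$ be the span of $1,\phi_1,\dots,\phi_k$ as functions on $\Theta$. Write $d\le k+1$ for its dimension and $\|\cdot\|$ for the supremum norm on $\Theta$. We use two published facts.

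- Some finitely supported distribution $\pi$ on $\Theta$ satisfies $\|f\|^2\le d\,\mathbb E_\pi f^2$ for all $f\in\mathcal V$ (Kiefer and Wolfowitz [4]).
- Given $\pi$, there are at most $4d$ points $\theta_i$ and weights $w_i>0$ such that $\mathbb E_\pi f^2\le\sum_iw_if(\theta_i)^2\le9\,\mathbb E_\pi f^2$ for all $f\in\mathcal V$ (Batson, Spielman and Srivastava [5]).

Each candidate $f=\ell_\lambda+b$ below is stored with its coefficients $(\lambda,b)$, and $\hat\theta(f)$ means $\hat\theta(\ell_\lambda)$. Averages of candidates are feasible because $\mathcal F$ is convex.

> **Algorithm AverageTwice**
>
> **Input:** $\varepsilon,\eta>0$. Set $\gamma=\eta\varepsilon/6$ and $B=3\sqrt d\,\varepsilon$.
>
> 1. **Fit.** Evaluate the points $\theta_i$, and let $f_0\in\mathcal V$ minimize $\sum_iw_i(f_0(\theta_i)-\tilde e(\theta_i))^2$. Let $\mathcal N$ be a maximal $\gamma$-separated subset of $\{f=\ell_\lambda+b:\lambda\in\mathcal F,\ b\in\mathbb R,\ \|f-f_0\|\le B\}$.
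> 2. **Average the models.** Set $S=\mathcal N$. While $S\ne\emptyset$:
>    - Evaluate the mean $\bar\theta$ of the models $\hat\theta(f)$, $f\in S$.
>    - Delete every $f$ for which $y_f=\nabla\tilde e(\bar\theta)\cdot(\hat\theta(f)-\bar\theta)\ge-\gamma$.
>
>    Let $\theta^\circ$ be the best model evaluated in this step.
> 3. **Average the losses.** Reset $S=\mathcal N$. While $S\ne\emptyset$:
>    - Evaluate $\theta=\hat\theta(\bar f)$, where $\bar f$ is the mean of $S$.
>    - Delete every $f$ for which $y_f=f(\theta^\circ)-f(\theta)\ge-\gamma$.
>
>    Return the weights $\lambda$ of the best model evaluated in this step.

**Theorem 3.** *AverageTwice makes $O\big((k+k^{3/2}/\eta)\log(2+k/\eta)\big)$ evaluations and returns $\lambda\in\mathcal F$ with*
$$\tilde e(\hat\theta(\ell_\lambda))\le\min_{\theta\in\Theta}\tilde e(\theta)+(2+\eta)\varepsilon .$$

*Proof.* Write $e_{\min}=\min_\Theta\tilde e$ and $\|f\|_w^2=\sum_iw_if(\theta_i)^2$. Since $1\in\mathcal V$, we have $\sum_iw_i\le9$. Least squares is an orthogonal projection, so
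$$\|f_0-f^*\|\le\sqrt d\,\|f_0-f^*\|_w\le\sqrt d\,\|\tilde e-f^*\|_w\le B .$$
Hence every $f\in\mathcal N$ is within $2B$ of $f^*$, and some $f^\dagger\in\mathcal N$ is within $\gamma$. Comparing volumes gives $|\mathcal N|\le(1+2B/\gamma)^d$. By (1), every candidate satisfies
$$\tilde e(\hat\theta(f))\le f^*(\hat\theta(f))+\varepsilon\le e_{\min}+\varepsilon+2\|f-f^*\|.\tag{2}$$
Put $H=4B+2\varepsilon+3\gamma$.

In each round of Step 2, the $y_f$ have mean zero. By convexity and (2),
$$y_f\le\tilde e(\hat\theta(f))-\tilde e(\bar\theta)\le H.\tag{3}$$
If numbers bounded above by $H$ have nonnegative mean, at least a $\gamma/(H+\gamma)$ fraction of them are at least $-\gamma$. The loop therefore ends within $1+(1+H/\gamma)\ln|\mathcal N|$ rounds. Applying (2) and (3) in the round that deletes $f^\dagger$ gives
$$\tilde e(\theta^\circ)\le e_{\min}+\varepsilon+3\gamma.\tag{4}$$

In each round of Step 3, the $y_f$ have nonnegative mean, because $\theta$ minimizes $\bar f$. By (1) and (4),
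$$y_f\le2\|f-f^*\|+\tilde e(\theta^\circ)-\tilde e(\theta)+\varepsilon\le H .$$
The same bound on the number of rounds follows. In the round that deletes $f^\dagger$, the first of these inequalities gives
$$\tilde e(\theta)\le\tilde e(\theta^\circ)+\varepsilon+3\gamma\le e_{\min}+2\varepsilon+6\gamma .$$
Finally, $1+H/\gamma=O(1+\sqrt k/\eta)$ and $\ln|\mathcal N|=O(k\log(2+k/\eta))$. ∎

The second $\varepsilon$ is the price of independence from $n$. The convex hull of $\{\theta\in\Theta:f_0(\theta)\le\min f_0+2B+\varepsilon\}$ contains a minimizer of $\tilde e$ over $\Theta$, and $\tilde e\le e_{\min}+4B+2\varepsilon$ on this hull. The center-of-gravity method [6] reduces the error by any factor $r\ge2$ in $O(n\log r)$ evaluations. Using it in place of Step 2 therefore achieves factor $1+\eta$ with $O(n\log(2+k/\eta))$ additional evaluations.

AverageTwice may train exponentially many models. By Theorem 1, this is unavoidable for an algorithm that achieves a constant factor with $\mathrm{poly}(k)$ evaluations and measures gradients only at averages of models it has trained.

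### 3.1 Optimality of the Number of Evaluations

The bound in Theorem 3 is a product. There are about $k$ bits to learn, and each evaluation discards about a $\rho/\sqrt k$ fraction of the candidates. One might expect a better algorithm to need only $\tilde O(k)$ evaluations, since there are only $k$ weights. In fact the product is necessary.

**Theorem 4.** *For all sufficiently large $k$ and all $1\le\rho\le\frac1{56}\sqrt{k/\ln k}$, achieving factor $\rho$ requires*
$$\Omega\!\left(\frac{k^{3/2}}{\rho\log^{3/2}k}\right)$$
*evaluations. This holds with $n$ polynomial in $k$, and even if the algorithm may output any model in $\Theta$ instead of a loss.*

*Proof (Sketch).* We build about $\sqrt k/\rho$ groups of models, each hiding a string that takes about $k$ evaluations to learn. One string identifies a good model, and the others are decoys. The decoys fit inside the $\varepsilon$ of slack, so they use no features. An evaluation advances the search in only one group, and the true group resembles a decoy until much of its string is known. ∎

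The complete proof is in Appendix A.

## 4 Related Work

Streeter introduced the learning of linear regularizers [7] and then extended it to use gradients [1]. The guarantees for recovery from few models in both papers assume a perfect loss.

The closest results on imperfect linear models concern bandits. Building on Du et al. [2], Lattimore, Szepesvári and Weisz [3] show that $\tilde O(k)$ values give factor $O(\sqrt k)$, while factor $\rho$ can require $\exp(\Omega(k/\rho^2))$ values. Step 1 is their estimator with a sparsified design, and our lower bounds use nearly orthogonal features as they do. Theorem 1 shows that convexity alone does not remove their barrier. Theorem 3 shows that convexity and gradients together do. Amsel et al. [8] study a related advantage of vector-valued queries, for approximating a matrix from a linear family.

The logarithmic dependence on the number of candidates in Step 2 is familiar from mirror descent on the simplex [6]. Step 3 is a relative of cutting-plane methods for inverse optimization [9]. An extra unit of approximation error for returning a member of the given class also occurs in density estimation [10].

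The proof of Theorem 1 uses the adaptive sensing argument of Arias-Castro, Candès and Davenport [11]. Maxima of hidden pieces, and their local smoothing, are standard tools for oracle lower bounds [6, 12]. To our knowledge, the threshold 2 and the $k^{3/2}/\rho$ trade-off for this problem are new.

## 5 Conclusions

For convex validation error, gradients reduce the price of an imperfect loss from about $\sqrt k$ to any constant above 2. The cost is $\tilde\Theta(k^{3/2})$ evaluations, however large the model. These results concern validation evaluations rather than running time. They also leave open the endpoint $\rho=2$, and whether the exponent $3/2$ improves when every feasible loss is convex, since the losses in Theorem 4 are not.

## Appendix A: Proofs

### A.1 Common Tools

Each proof fixes $\Theta,\phi,\mathcal F,\varepsilon$ and draws $\tilde e$ at random. By averaging, it suffices to bound the success probability of a deterministic algorithm. We extend such an algorithm arbitrarily to answers that cannot occur, keeping its budget. A *query* is a model that it evaluates. For a vector $p$ and an index set $A$, write $p(A)=\sum_{v\in A}p_v$.

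**Nearly orthogonal vectors.** By Hoeffding's inequality, independent uniform vectors $x,x'\in\{\pm D^{-1/2}\}^D$ satisfy
$$\Pr[|x\cdot x'|>\sigma]\le2\exp(-\sigma^2D/2).$$
A union bound gives $\lfloor\exp(\sigma^2D/4)\rfloor$ unit vectors in $\mathbb R^D$ whose pairwise inner products are at most $\sigma$ in absolute value. We call such vectors *$\sigma$-orthogonal*.

**A smooth ramp.** For $\tau>0$, let $\chi(t)=\int_0^t\min\{1,(r/\tau-1)_+\}\,dr$. This function is convex and continuously differentiable, and
$$(t-2\tau)_+\le\chi(t)\le(t-\tau)_+ .$$

**A smooth maximum.** For $\zeta>0$, let
$$\operatorname{smax}(a)=\max_w\left\{w\cdot a+\tfrac\zeta2(1-\|w\|_2^2)\right\},$$
where $w$ ranges over probability vectors. This function is convex, coordinatewise nondecreasing and continuously differentiable. It commutes with adding a common constant, and lies between $\max a$ and $\max a+\zeta$.

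Call an entry *active* if it is at least $\max a-\zeta$. By the optimality conditions, the maximizing $w$ vanishes on inactive entries. Deleting inactive entries therefore changes neither the value nor the gradient.

**Lemma 5.** *Let $W,a_1,\dots,a_P$ be differentiable functions, with $P\ge3$, and let the offsets $\xi_1,\dots,\xi_P$ be independent and uniform on $[0,\delta]$. Suppose a deterministic algorithm makes $T$ evaluations of $W+\operatorname{smax}(a+\xi)$. Except with probability $TP^2\zeta/\delta$, no two pieces $a_i+\xi_i$ first become active at the same evaluation.*

*Proof.* Fix $i\ne j$, and run the algorithm with both pieces deleted. Its queries $\theta_t$ do not depend on $\xi_i$ or $\xi_j$. They agree with the true queries up to and including the first at which either piece is active. If both first become active there, then $|a_i(\theta_t)+\xi_i-a_j(\theta_t)-\xi_j|\le\zeta$. For each $t$, this has probability at most $2\zeta/\delta$. Sum over $t$ and over pairs. ∎

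In our applications, the pieces depend on the digits of a hidden string $s$ from a finite set. We choose $\zeta$ so small that, with probability at least $0.99$, the conclusion of Lemma 5 holds for every $s$. We then call $\xi$ *generic*.

For a fixed generic $\xi$, the *transcript* lists, for each evaluation, the newly active piece (if any) and the digits of $s$ on which it depends. The transcript determines all queries, all answers and the output, because each answer can be computed from the pieces listed so far.

### A.2 Proof of Theorem 1

**The instance.** Put $\sigma=1/(16\rho)$ and $N=\lfloor\exp(\sigma^2k/4)\rfloor$. Suppose that $(T+1)(32\rho M+k)\le N/10$, so that $N\ge330$.

Take $\sigma$-orthogonal vectors $x_1,\dots,x_N\in\mathbb R^k$. Let $\Theta$ be the probability simplex on $[N]$, let $\phi(p)=-\sum_vp_vx_v$, and let $\mathcal F=[-1,1]^k$. Training returns a vertex.

Draw $v^*$ uniformly, and draw $\xi\sim N(0,I/k)$. With $\tau=\sigma/(2M)$ and $\zeta=\sigma$, define $\tilde e=\operatorname{smax}(a_1,a_2)$, where
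$$a_1(p)=\xi\cdot p-p_{v^*},\qquad a_2(p)=4\sigma-1+\sum_{v\ne v^*}\chi(p_v).$$
The event $G=\{\|\xi\|_\infty\le\sigma\}$ has probability at least $1-2/N$. Since $a_2\le4\sigma-p_{v^*}$, on $G$ we have
$$-\sigma\le\tilde e(p)+p_{v^*}\le5\sigma .$$
The loss with weights $x_{v^*}$ is within $\sigma$ of $-p_{v^*}$, so it is $\varepsilon$-perfect for $\varepsilon=8\sigma$. Its trained model is the vertex $v^*$. Every other vertex is worse by at least $1-6\sigma>\rho\varepsilon$, so success requires the output to train to $v^*$.

**A simulation.** Let $\bar a_2$ be $a_2$ with the sum taken over all $v$. Given $w\in\mathbb R^N$, answer value-only queries by $\operatorname{smax}(w\cdot p,\bar a_2(p))$. Answer gradient queries by the value and gradient of $\bar a_2$.

If $p_{v^*}<\tau$, then $a_2=\bar a_2$ near $p$. If in addition $p$ has at most $M$ nonzero coordinates, then $a_2(p)\ge3\sigma$, so on $G$ the piece $a_1\le\sigma$ is inactive. Thus on $G$, the simulation with $w=\xi-\mathbf 1_{v^*}$ agrees with the real run until a query has $p_{v^*}\ge\tau$. Here $\mathbf 1_v$ is the $v$th basis vector.

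Let $E_v$ be the event that some simulated query, or the final trained model, has $p_v\ge\tau$. On $G$, success implies $E_{v^*}$.

**The information bound.** Let $P_0$ and $P_v$ be the laws of the simulation for $w=\xi$ and $w=\xi-\mathbf 1_v$. Each model has at most $1/\tau$ coordinates of size at least $\tau$, so $\sum_vP_0(E_v)\le(T+1)/\tau$.

The simulation makes at most $T$ adaptive linear measurements of $w$. By Gram–Schmidt, we may take exactly $T$ measurements along orthonormal vectors $u_t$. The chain rule gives
$$\sum_v\mathrm{KL}(P_0\,\|\,P_v)=\frac k2\,\mathbb E_0\sum_t\sum_vu_{t,v}^2=\frac{kT}2 .$$
By the inequalities of Pinsker and Jensen,
$$\Pr[G\text{ and success}]\le\frac1N\sum_vP_v(E_v)\le\frac{T+1}{\tau N}+\sqrt{\frac{kT}{4N}}<0.26 .$$
Achieving factor $\rho$ would make this probability at least $\frac12(1-2/N)>0.49$, a contradiction. ∎

### A.3 Proof of Theorem 2

**The instance.** Put $m=\lfloor\exp(\sigma^2k/4)\rfloor$, and suppose that $T+1\le\sigma m/4$. Let $q=\lceil2/\sigma\rceil$, and choose $R\ge3$ so large that $T(Rq+1)^T2^{-R}\le0.01$.

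Let $\Theta$ be the simplex on $V=[m]\times[q]^R$. Write
$$S_i=\{i\}\times[q]^R,\qquad D_{jb}=\{(i,u)\in V:u_j=b\}.$$
Take $\sigma$-orthogonal vectors $x_1,\dots,x_m\in\mathbb R^k$. Choose distinct unit vectors $z_v$ such that $\|z_v-x_i\|_2\le\sigma$ for $v\in S_i$. Set $\phi(p)=-\sum_vp_vz_v$ and $\mathcal F=[-1,1]^k$, and let training return a vertex. Every vertex $v$ is a trained model, since it uniquely minimizes the loss with weights $z_v$.

Draw $i^*\in[m]$ and $s\in[q]^R$ uniformly, and draw offsets as in Lemma 5. With $\tau=\delta=\sigma$ and sufficiently small $\zeta\le\sigma$, set
$$\tilde e(p)=\sum_{i\ne i^*}\chi(p(S_i))+\operatorname{smax}\Big(-p(S_{i^*})-3\sigma,\ \big(\xi_j-p(D_{js_j})\big)_{j\le R}\Big).$$
This function is convex and differentiable. On $\Theta$, its first term lies in $[0,1-p(S_{i^*})]$, and its second lies in $[-p(S_{i^*})-3\sigma,\,2\sigma]$. Hence
$$-3\sigma\le\tilde e(p)+p(S_{i^*})\le1+2\sigma .$$
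The loss with weights $x_{i^*}$ is within $2\sigma$ of $-p(S_{i^*})$, so it is $\varepsilon$-perfect for $\varepsilon=1+9\sigma$.

The vertex $(i^*,s)$ has error at most $-1+2\sigma$. Every vertex outside $S_{i^*}$ has error at least $1-5\sigma$. Since $2-7\sigma>\rho\varepsilon$, success requires a trained model in $S_{i^*}$.

**The ideal run.** Run the algorithm on
$$\sum_{i\le m}\chi(p(S_i))+\operatorname{smax}\big((\xi_j-p(D_{js_j}))_{j\le R}\big),$$
which does not depend on $i^*$. Consider two events in this run.

1. Some query, or the final trained model, has $p(S_{i^*})\ge\sigma$. This has probability at most $(T+1)/(\sigma m)\le1/4$.
2. Some query has $p(D_{js_j})\ge\sigma$ for every $j$. A fixed query has this property for at most $\sigma^{-R}$ strings $s$. For generic $\xi$ there are at most $(Rq+1)^T$ transcripts. The probability is therefore at most $0.01+T(Rq+1)^T(\sigma q)^{-R}\le0.02$.

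Suppose neither event occurs. Then at every query, the term $\chi(p(S_{i^*}))$ vanishes locally. Also, some piece $\xi_j-p(D_{js_j})$ exceeds $-\sigma$, so the first piece of the real smooth maximum is inactive. The real and ideal runs therefore coincide, and the final trained model lies outside $S_{i^*}$. The success probability is at most $0.27$. ∎

### A.4 Proof of Theorem 4

Throughout, $k$ is sufficiently large. Set
$$\sigma=4\sqrt{\frac{\ln k}k},\qquad m=\Big\lfloor\frac1{14\rho\sigma}\Big\rfloor,\qquad q=k^{40},\qquad R=\Big\lfloor\frac k{20\ln q}\Big\rfloor .$$
Then $1\le m\le\sqrt k$ and $mR=\Omega(k^{3/2}/(\rho\log^{3/2}k))$. We show that $T\le mR/80$ evaluations do not suffice.

Let $V=[m]\times[q]^R$, so that $|V|\le\sqrt k\exp(k/20)$. Define the groups $S_i=\{i\}\times[q]^R$, and let $D_{ijb}=\{(i,u)\in S_i:u_j=b\}$. A *box* is a subset of $V$ of the form $\{i\}\times A_1\times\dots\times A_R$.

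**Step 1: a code.** There are unit vectors $x_v\in\mathbb R^{k-1}$, indexed by $v\in V$, with two properties.

- **(C1)** $x_v\cdot x_w\le1/2$ whenever $v\ne w$.
- **(C2)** For every $v$ and every box $P$ with $|P|\ge q^{R/2}$, at most $|P|/k^4$ elements $w\in P$ have $|x_v\cdot x_w|>\sigma$.

To see this, choose independent normalized sign vectors. Property (C1) fails with probability at most $|V|^2\exp(-(k-1)/8)=o(1)$.

Given $x_v$, the events $|x_v\cdot x_w|>\sigma$ for $w\ne v$ are independent, and each has probability at most $k^{-5}$. By Chernoff's bound, more than $|P|/(2k^4)$ of them occur in $P$ with probability at most $2^{-|P|/(2k^4)}$. Here $|P|\ge\exp(\Omega(k))$, while there are at most $|V|m2^{qR}=2^{\mathrm{poly}(k)}$ pairs $(v,P)$. A union bound proves (C2), with room for the element $w=v$.

**Step 2: models and losses.** Take $k^{-2}$-orthogonal vectors $z_v\in\mathbb R^{4k^5}$, indexed by $v\in V$. To each distribution $p$ on $V$, associate the model
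$$\theta(p)=\Big(\sum_vp_vz_v,\ \big(p(D_{ijb})\big)_{i,j,b}\Big).$$
Let $\Theta$ be the set of these models. It is a polytope in dimension $4k^5+mRq=\mathrm{poly}(k)$. Fix a representing distribution $p$ for each model.

The quantity $\hat p_v=z_v\cdot\sum_wp_wz_w$ is a linear function of $\theta$, and is within $k^{-2}$ of $p_v$. With $\tau=1/k$, put $h_v=\chi(\hat p_v)$ and $y_v=p_v-h_v$. Each $h_v$ is a convex function of $\theta$, and on $\Theta$,
$$h_v\ge0,\qquad0\le y_v\le3/k,\qquad-k^{-2}\le\hat p_v-h_v\le2/k.\tag{5}$$
Each of $y(S_i)$ and $y(D_{ijb})$ is a linear function of $\theta$ minus a sum of the $h_v$, and so is defined on all of $\mathbb R^n$.

Call $v$ *heavy* in a model if $p_v\ge1/(2k)$. A model has at most $2k$ heavy elements. If $v$ is not heavy, then $h_v$ vanishes near the model.

The losses are
$$\ell_\lambda=\max_iy(S_i)+2\sum_v(1-\lambda\cdot x_v)h_v,\qquad\lambda\in[-1,1]^{k-1}.$$
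They are linear in $k$ continuous features, with one weight fixed to 1.

**Step 3: validation error.** Draw $i^*\in[m]$ and $s_1,\dots,s_m\in[q]^R$ independently and uniformly. Put $v_i=(i,s_i)$ and $v^*=v_{i^*}$. Group $i$ has $R$ *digit pieces* and one *floor piece*:
$$a_{ij}=y(S_i)-y(D_{ijs_{ij}})\quad(1\le j\le R),\qquad a_{i0}=y(S_i)-(\hat p_{v_i}-h_{v_i})-2/k .$$
Let $c_v=x_v\cdot x_{v^*}$ if this number exceeds $\sigma$ in absolute value, and let $c_v=0$ otherwise. Draw offsets as in Lemma 5, with $\delta=k^{-2}$ and sufficiently small $\zeta\le k^{-2}$. Define
$$\tilde e=W+\operatorname{smax}(a+\xi),\qquad W=2\sum_v(1-c_v)h_v .$$

*The function $\tilde e$ is convex.* Each $W+a_{ij}$ is an affine function plus
$$\sum_v\big(2-2c_v-\mathbb I[v\in A]\big)h_v ,$$
where $A=S_i\setminus D_{ijs_{ij}}$ for a digit piece and $A=S_i\setminus\{v_i\}$ for a floor piece. In both cases $v^*\notin A$, so the coefficient of $h_{v^*}$ is zero. All other coefficients are nonnegative by (C1). Thus $\tilde e$ is a smooth maximum of convex differentiable functions.

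*An $\varepsilon$-perfect loss exists.* Let $\ell^*$ be the loss with weights $x_{v^*}$. By (5), every piece of group $i$ is at most $y(S_i)$, and its floor piece is at least $y(S_i)-4/k$. Since $\sum_vh_v\le1$, replacing $c_v$ by $x_v\cdot x_{v^*}$ changes $W$ by at most $2\sigma$. Hence $|\tilde e-\ell^*|\le3\sigma$ on $\Theta$, and we may take $\varepsilon=6\sigma$.

*Success requires $v^*$ to be heavy in the output.* At the model concentrated on $v^*$, we have $\ell^*\le3/k$. Training with $\ell^*$ therefore shows that $\mathrm{OPT}\le4\sigma$. At a model in which $v^*$ is not heavy, (C1) gives
$$\ell^*\ge\frac{y(V)}m+\sum_vh_v\ge\frac1m .$$
The error of that model exceeds $\mathrm{OPT}$ by at least $(14\rho-7)\sigma>\rho\varepsilon$.

**Step 4: counting transcripts.** Consider the *ideal run*, in which every $c_v$ is replaced by zero. This run does not depend on $i^*$. Fix offsets that are generic for it.

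Say that a query *covers* a string $u\in[q]^R$ in group $i$ if $p(D_{iju_j})\ge1/k$ for all $j$. A query covers at most $k^R$ strings in each group. If it does not cover $s_i$, then for some $j\ge1$, (5) gives
$$a_{i0}+\xi_{i0}+\zeta\le y(S_i)-\frac2k+\frac3{k^2}<y(S_i)-\frac1k<a_{ij}.\tag{6}$$
So the floor piece of group $i$ can be active only at a query that covers $s_i$.

There are at most $(m(R+1)+1)^T\le q^T$ sequences of labels for the newly active pieces. Given the preceding transcript, a digit piece reveals one of $q$ digits, and a floor piece reveals one of at most $k^R$ strings. At most $m$ floor pieces are listed. The number of transcripts is therefore at most
$$q^{2T}k^{mR}\le q^{mR/20}.\tag{7}$$

**Step 5: what a transcript reveals.** Fix a transcript that occurs. By induction on the evaluations, $s=(s_1,\dots,s_m)$ produces it exactly when both of the following hold.

- The string $s$ agrees with all listed digits.
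- At every query, each piece not yet listed is more than $\zeta$ below the largest piece listed so far, with offsets included.

Each of these conditions involves a single group. Given the transcript, $(v_1,\dots,v_m)$ is therefore uniform on a product $Q_1\times\dots\times Q_m$, where $Q_i\subseteq S_i$.

If we drop the inequalities on floor pieces, each remaining condition involves a single digit. These conditions define a box $P_i\supseteq Q_i$. For an element of $P_i$, no digit piece of group $i$ exceeds the largest listed piece. By (6), such an element also satisfies the dropped inequalities unless its string is covered by some query. Hence $|P_i\setminus Q_i|\le Tk^R$. In particular,
$$|Q_i|\ge q^{R/2}\quad\Longrightarrow\quad|P_i|\le2|Q_i|.\tag{8}$$

By (7), the entropy of $s$ given the transcript satisfies
$$\mathbb E\sum_i\log_q|Q_i|\ge mR-\frac{mR}{20}.$$
Since $i^*$ is uniform and independent of the ideal run, $\mathbb E[R-\log_q|Q_{i^*}|]\le R/20$. By Markov's inequality, $|Q_{i^*}|\ge q^{R/2}$ with probability at least $0.9$.

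**Step 6: the true group stays hidden.** Condition on the transcript and on an $i^*$ with $|Q_{i^*}|\ge q^{R/2}$. The queries and the output are now fixed. At most $2k(T+1)\le k^3$ elements are heavy in any of them, while $v^*$ is uniform on $Q_{i^*}$. By (C2) and (8), the probability that some such element $v$ has $c_v\ne0$ is at most $2k^3/k^4=2/k$.

If there is no such element, the real and ideal functions agree near every query, so the two runs coincide. Moreover, $v^*$ is not heavy in the output, because $c_{v^*}=1$. The algorithm then fails by Step 3. Its overall success probability is at most $0.01+0.1+2/k<1/2$. ∎
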